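\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\setto}{\leftarrow}

\begin{document}

\title{Attainable Bounds on the Probability of Causation\\ under Complete Mediation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knowledge of a mediating process can narrow the interval in which the
probability of causation must lie. We find all the intervals that can result.
The setting is a binary exposure and outcome, joined by a chain of
finite-valued complete mediators. The links respond independently, and the
mediators are not observed in the individual case. Let $p_0,p_1\in(0,1)$ be the
risks without and with exposure, and put $\theta=1-p_0$. We prove that the
sharp bounds $[L,U]$ given by any chain of $n$ mediators satisfy
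\[
  \theta-L\ \ge\ \frac{p_1(U-\theta)^2}{n+1},
\]
and that the constant is best possible for every pair of risks. A subinterval
of the classical bounds arises from some chain if and only if $L<\theta$ or
$L=U=\theta$. Mediators with four states suffice for this, and mediators with
three do not. When $L<\theta<U$, the least number of mediators required lies
between $N-1$ and $3N+8$, where $N=p_1(U-\theta)^2/(\theta-L)$.
\end{abstract}

\noindent Keywords: Causes of effects, Complete mediation, Coupling, Partial
identification

\section{Introduction}

A randomized trial tells us what an exposure does to a population. A court
usually faces a different question: a particular person was exposed and came to
harm, and it must be decided whether the exposure was responsible. Let $X$
denote the exposure and $Y$ the outcome, both binary, and let $Y(x)$ be the
outcome under the intervention $X\setto x$. The usual measure of responsibility
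is the \emph{probability of causation} \cite{pearl},
\[
  \pc=\Pr(Y(0)=0\mid X=1,\ Y(1)=1).
\]
The trial supplies the risks $p_x=\Pr(Y=1\mid X\setto x)$. These confine $\pc$
to an interval, but do not in general determine it.

Dawid, Murtas and Musio \cite{dmm} showed that the interval can shrink when the
effect of $X$ passes entirely through a binary mediator, even one that is
measured only in the trial. Their example has $p_0=0.12$ and $p_1=0.30$, and
the mediator reduces the interval from $[0.60,1]$ to $[0.60,0.76]$. They also
found an asymmetry: the upper bound can move, but the lower bound cannot.

How far can this method go if we allow any number of mediators, with any finite
numbers of states? Which intervals can be produced, and how long a chain does
each need? In particular, can the asymmetry be reversed, so that the lower
bound rises while the upper bound stays put?

The answers turn on the number
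\[
  \theta=1-p_0,
\]
the value $\pc$ would have if $Y(0)$ and $Y(1)$ were independent. Within the
classical bounds, every interval below $\theta$ can be produced by one
three-valued mediator. Every interval with $\theta$ in its interior can also be
produced, but here the two ends constrain each other. To bring the lower bound
within $\epsilon$ of $\theta$, while the upper bound stays a fixed distance
above $\theta$, takes a number of mediators of order $1/\epsilon$.

In \S\ref{sec:start} we state the assumptions and review earlier work. In
\S\ref{sec:trade} we prove the inequality linking the two bounds.
Section~\ref{sec:region} finds all attainable intervals and the number of
states they require. In \S\ref{sec:length} we construct chains of nearly
minimal length, which show that the inequality has the best constant.
Section~\ref{sec:disc} discusses the scope of the results.

\section{Starting Point: Chains of Mediators}
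\label{sec:start}

Throughout, $0<p_0,p_1<1$. We treat population probabilities as known, and the
individual as exchangeable with the members of the trial. Only $X=1$ and $Y=1$
are observed for that individual.

\subsection{Assumptions}

A \emph{chain} with $n$ mediators has the form
\[
  X=M_0\to M_1\to\cdots\to M_n\to M_{n+1}=Y.
\]
It is specified by finite state spaces $S_t$, with $S_0$ and $S_{n+1}$ copies
of $\{0,1\}$, and by transition probabilities
$P_t(i,k)=\Pr(M_t=k\mid M_{t-1}\setto i)$ for the \emph{links}
$t=1,\dots,n+1$.

A \emph{model} for the chain is a sequence of random response functions
$F_t:S_{t-1}\to S_t$ such that $\Pr(F_t(i)=k)=P_t(i,k)$, and such that
$X,F_1,\dots,F_{n+1}$ are mutually independent. For one binary mediator these
are the assumptions of no direct effect and no confounding made in \cite{dmm}.
The dependence among the responses $F_t(i)$, $i\in S_{t-1}$, within one link is
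unrestricted.

For $i\in S_t$, let $Y(i)=F_{n+1}\circ\cdots\circ F_{t+1}(i)$ be the outcome
under $M_t\setto i$. For $i,j\in S_t$, put $C(i,j)=\cov(Y(i),Y(j))$. The
arguments $0$ and $1$ will always refer to the two states of $X$. Then
\begin{equation}\label{eq:cov}
  \pc=\frac{\Pr(Y(0)=0,\,Y(1)=1)}{p_1}=\theta-\frac{C(0,1)}{p_1}.
\end{equation}
The possible laws of each $F_t$ form a polytope, and $\pc$ is continuous on the
product of these polytopes. Its values therefore fill a closed interval
$[L,U]$, the \emph{sharp interval} of the chain.

\subsection{Known bounds}

Every sharp interval obeys the classical bounds \cite{tp}
\begin{equation}\label{eq:simple}
  \max\{0,\ 1-p_0/p_1\}\ \le\ L\ \le\ U\ \le\ \min\{1,\ \theta/p_1\}.
\end{equation}
The number $\theta$ lies strictly between the two outer terms.

The closest earlier work is that of Dawid, Humphreys and Musio \cite{dhm}, who
treat binary chains of any length and find the extreme bounds that these can
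give. With the mediators unobserved, $L$ always keeps its classical value,
while (for $p_1>p_0$) $U$ can be brought down to meet it. They also obtain
$\theta$ as the largest lower bound available when binary mediators \emph{are}
observed for the individual. All their extremes are reached with at most one
mediator.

Upper bounds that use a multivalued mediator are given in \cite{mlp,sll}.
Demuru, Musio and Dawid \cite{demuru} derive sharp bounds for general outcomes
with a binary mediator. They show that both ends can improve under partial
mediation, and propose multivalued mediators as an extension. These three
papers compute bounds from given data. To our knowledge, neither the set of
attainable intervals for multivalued chains nor its dependence on the length of
the chain has been determined.

\section{A Trade-off Between the Bounds}
\label{sec:trade}

By \eqref{eq:cov}, an upper bound above $\theta$ means that some model makes
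$Y(0)$ and $Y(1)$ negatively correlated. We show that some other model must
then make them positively correlated, by a definite amount.

\subsection{Variance profiles}

For $i\in S_t$ let
\[
  q(i)=\Pr(Y=1\mid M_t\setto i),\qquad v(i)=q(i)\{1-q(i)\}.
\]
When the chain is started at $i$, the sequence $q(M_s)$, $s\ge t$, is a
martingale ending at $Y$. Define
\[
  f_s(i)=\E\bigl[\{q(M_s)-q(M_{s-1})\}^2\mid M_t\setto i\bigr]\qquad(s>t).
\]
Thus $f_s(i)$ is the part of the variance of $Y$ contributed by link $s$, and
$\sum_{s>t}f_s(i)=v(i)$. For $i,j\in S_t$ put
\begin{equation}\label{eq:R}
  R(i,j)=\sum_{s>t}f_s(i)f_s(j)\ \le\ v(i)v(j)\ \le\ \tfrac1{16}.
\end{equation}
These quantities depend only on the transition probabilities. For
$i,j\in S_{t-1}$ we have
\begin{equation}\label{eq:rec}
  R(i,j)=f_t(i)f_t(j)+\sum_{k,l\in S_t}P_t(i,k)P_t(j,l)R(k,l).
\end{equation}

In any model, the two sequences $q(F_t\circ\cdots\circ F_1(x))$, $x=0,1$, are
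martingales for the common filtration $\sigma(F_1,\dots,F_t)$. Increments at
different links are therefore uncorrelated. Two applications of the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
  |C(0,1)|\ \le\ \sum_{t=1}^{n+1}\sqrt{f_t(0)f_t(1)}\ \le\ \sqrt{(n+1)R(0,1)}.
\end{equation}

\subsection{A positively dependent model}

The main step is an inequality in the other direction.

\begin{lemma}\label{lem:main}
Every chain has a model in which $C(i,j)\ge R(i,j)$ for all $t$ and all
$i,j\in S_t$.
\end{lemma}

There are two obstacles. One random function $F_t$ must serve all pairs of
states at once; in the language of Markov chains it is a grand coupling
\cite{gh}. Also, dependence introduced at one link can steer the two copies of
the chain towards states from which little further covariance is available. We
offset that loss by carrying a convex function of $R$ through the induction.

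\begin{proof}
The function $\Phi(c)=c-\frac43c^2$ is increasing and concave on
$[0,\frac1{12}]$, and $\Phi(\frac1{12})>\frac1{16}$. Its inverse
$\psi:[0,\frac1{16}]\to[0,\frac1{12}]$ is convex, and
\begin{equation}\label{eq:psi}
  r\le\psi(r)\le\tfrac98r.
\end{equation}
We construct $F_{n+1},F_n,\dots,F_1$ in turn, so that at every level
\begin{equation}\label{eq:ind}
  C(i,j)\ge\psi(R(i,j)).
\end{equation}
On $S_{n+1}$ both sides vanish. For $i=j$, \eqref{eq:ind} holds in any model,
since $C(i,i)=v(i)\ge\frac98v(i)^2$. Suppose that \eqref{eq:ind} holds on
$S_t$.

\emph{Construction of $F_t$.} Fix $i\in S_{t-1}$. The laws on $S_t$ under which
$q$ has mean $q(i)$ form a polytope whose extreme points have at most two
support points. Hence $P_t(i,\cdot)$ is a mixture of such laws, which we call
\emph{splits}. (This is the familiar device from Skorokhod embedding.) A split
puts mass $h$ on a state $i^+$ and $1-h$ on a state $i^-$, where
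$J=q(i^+)-q(i^-)\ge0$. For a one-point law take $i^+=i^-$ and $h=\frac12$. Put
\[
  \mu=\max\{\tfrac12,\ hJ,\ (1-h)J\}.
\]
Draw a split for each $i$, independently, according to the mixture weights.
Independently draw one fair sign $\varepsilon=\pm1$, common to all $i$. Given
all these, let each $i$ independently take its branch $i^+$ with probability
\[
  h+\varepsilon\,h(1-h)J/\mu,
\]
and its branch $i^-$ otherwise. This is a probability, because
$h(1-h)J/\mu\le\min\{h,1-h\}$. The resulting state $F_t(i)$ has law
$P_t(i,\cdot)$.

\emph{Reduction to two splits.} Take $i\ne j$ and condition on their splits,
using primes for the quantities attached to $j$. Write
\[
  \eta=h(1-h)h'(1-h'),\qquad D=JJ',\qquad Z=\mu\mu'\in[\tfrac14,1].
\]
Let $\E_0$ denote averaging over the four pairs $(i^\pm,j^\pm)$ under the
product of the two splits. Put
\begin{gather*}
  c_{\pm\pm}=\psi(R(i^\pm,j^\pm)),\qquad \bar c=\E_0\,c_{\pm\pm},\qquad
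  \delta=c_{++}-c_{+-}-c_{-+}+c_{--},\\
  r=\eta D^2+\E_0\,R(i^\pm,j^\pm),\qquad c=\psi(r).
\end{gather*}
Since $h(1-h)J^2+hv(i^+)+(1-h)v(i^-)=v(i)$, and similarly for $j$,
\eqref{eq:R} gives $r\le v(i)v(j)$. So $c$ is well defined.

The actual law of the two branches is obtained from the product law by adding
$\eta D/Z$ to the cells $++$ and $--$, and subtracting it from the other two.
Hence $q(F_t(i))$ and $q(F_t(j))$ have covariance $\eta D^2/Z$. By the law of
total covariance and the induction hypothesis, the covariance of $Y(i)$ and
$Y(j)$ given the splits is at least $\bar c+\eta D(D+\delta)/Z$. We shall show
that
\begin{equation}\label{eq:goal}
  \bar c+\eta D(D+\delta)/Z\ \ge\ c.
\end{equation}
This is enough. The conditional means $q(i)$ and $q(j)$ do not depend on the
splits, so $C(i,j)$ is the average of the conditional covariances. The splits
are independent, so by \eqref{eq:rec} the average of $r$ is $R(i,j)$. Jensen's
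inequality for $\psi$ then gives \eqref{eq:ind}.

\emph{Proof of \eqref{eq:goal}.} Let $\xi,\xi'$ be the indicators of the two
$+$ branches. Under $\E_0$, the interaction term of the array $(c_{\pm\pm})$ is
$\delta(\xi-h)(\xi'-h')$, so the array has variance at least $\eta\delta^2$.
Therefore
\[
  \Phi(c)=\eta D^2+\E_0\,\Phi(c_{\pm\pm})
  \le\Phi(\bar c)+\eta\bigl(D^2-\tfrac43\delta^2\bigr).
\]
Now $\Phi(c)-\Phi(\bar c)=w(c-\bar c)$, where
$w=1-\frac43(c+\bar c)\in[\frac79,1]$. Writing $y=w/Z\le4$, we see that
\eqref{eq:goal} follows from
\begin{equation}\label{eq:quad}
  yD(D+\delta)-D^2+\tfrac43\delta^2\ \ge\ 0.
\end{equation}
This quadratic form in $(D,\delta)$ has discriminant $(y-4)(y-\frac43)$. So
\eqref{eq:quad} holds whenever $y\ge\frac43$.

Suppose $y<\frac43$. Then $Z>\frac7{12}$, so both $\mu$ and $\mu'$ exceed
$\frac12$. It follows that $D\ge Z>\frac12$, and that one of $q(i^\pm)$ is at
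distance $\mu$ from $q(i)$. If it is $q(i^+)$, then $q(i^+)\ge\mu$ and
$q(i^-)\le q(i)\le1-\mu$; the other case is symmetric. Thus $v(i)$, $v(i^+)$
and $v(i^-)$ are all at most $\mu(1-\mu)$, and likewise for $j$. So $r$ and the
four numbers $R(i^\pm,j^\pm)$ are at most
\[
  \mu(1-\mu)\mu'(1-\mu')\ \le\ \frac{\mu(1-\mu)+\mu'(1-\mu')}8\ \le\ \frac{1-Z}8.
\]
The first step holds because $\mu(1-\mu)$ and $\mu'(1-\mu')$ are at most
$\frac14$. In the second, the difference of the numerators is
$(1-\mu)(1-\mu')+(\mu-\mu')^2$. By \eqref{eq:psi}, each of $c$, $\bar c$ and
$c_{\pm\pm}$ lies between $0$ and $\frac9{64}(1-Z)$. Consequently
\[
  w\ge1-\tfrac38(1-Z),\qquad 1+\delta/D\ge1-\tfrac9{16}(1-Z).
\]
Multiplying gives $w(1+\delta/D)\ge1-\frac{15}{16}(1-Z)\ge Z$. This says that
$yD(D+\delta)\ge D^2$, which implies \eqref{eq:quad}.
\end{proof}

\subsection{The inequality}

Lemma~\ref{lem:main} and \eqref{eq:cov} give
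\begin{equation}\label{eq:LR}
  p_1(\theta-L)\ge R(0,1).
\end{equation}
Applying \eqref{eq:cs} to a model that attains $U$ gives
$p_1^2(U-\theta)^2\le(n+1)R(0,1)$. Together these prove our first result.

\begin{theorem}\label{thm:trade}
For any chain of $n$ finite-valued mediators, the sharp interval satisfies
\begin{equation}\label{eq:trade}
  \theta-L\ \ge\ \frac{p_1(U-\theta)^2}{n+1}.
\end{equation}
\end{theorem}

In particular, either $L<\theta$ or $L=U=\theta$. By \eqref{eq:cs} and
\eqref{eq:LR}, the latter occurs exactly when $f_t(0)f_t(1)=0$ for every $t$,
that is, when no link contributes variance in both arms of the trial.

\section{Attainable Intervals}
\label{sec:region}

We now show that, when the length is unrestricted, there are no further
constraints.

\subsection{One mediator}

\begin{lemma}\label{lem:one}
Suppose that \eqref{eq:simple} holds and that $\theta\ge p_1L+(1-p_1)U$. Then
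$[L,U]$ is the sharp interval of a chain with risks $p_0,p_1$ and one
three-valued mediator.
\end{lemma}

\begin{proof}
Put
\[
  w=\max\Bigl\{U,\ \frac{p_1(U-L)}{1-p_1}\Bigr\},\qquad
  y=p_1L+(1-p_1)w,\qquad s=\frac{\theta-y}{1-p_1}.
\]
Then $y\le w$. Also $y=\max\{p_1L+(1-p_1)U,\ p_1U\}\le\theta$, so $s\ge0$. The
lower bound in \eqref{eq:simple} gives $w+s=(\theta-p_1L)/(1-p_1)\le1$.

Let the mediator have states $\alpha,\beta,\gamma$. Under $X\setto1$ it equals
$\beta$. Under $X\setto0$ its three states have probabilities $w$, $s$ and
$1-w-s$. Let $q(\alpha)=1-y/w$ (arbitrary if $w=0$), $q(\beta)=p_1$ and
$q(\gamma)=1$. Then $\Pr(Y(0)=0)=y+s(1-p_1)=\theta$, as required.

The event $\{Y(0)=0,Y(1)=1\}$ requires $F_1(0)=\alpha$, so its probability is
$w\Pr(Y(\alpha)=0,Y(\beta)=1)$. By the Fr\'echet bounds this ranges from
$y-w(1-p_1)=p_1L$ to $\min\{y,wp_1\}=p_1U$.
\end{proof}

\subsection{Four states}
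\label{sec:four}

A \emph{survival chain} has states $\alpha,\beta,\bar0,\bar1$, of which the
last two are absorbing. It starts at $\alpha$ if $X=0$ and at $\beta$ if $X=1$.
At link $t$, the state $\alpha$ survives with probability $a_t$ and otherwise
becomes $\bar1$. The state $\beta$ survives with probability $b_t$ and
otherwise becomes $\bar0$. At the last link, $\alpha$ and $\bar0$ are recorded
as $Y=0$, and $\beta$ and $\bar1$ as $Y=1$.

Thus $\Pr(Y(0)=0)=\prod a_t$ and $\Pr(Y(1)=1)=\prod b_t$. The two events occur
together exactly when both $\alpha$ and $\beta$ survive every link. The links
are independent, so this joint probability has the range
\begin{equation}\label{eq:surv}
  \Bigl[\ \prod_t(a_t+b_t-1)_+\ ,\ \ \prod_t\min\{a_t,b_t\}\ \Bigr],
\end{equation}
where $x_+=\max\{x,0\}$. This is an analogue of the product formula for binary
chains in \cite{dhm}.

Suppose that \eqref{eq:simple} holds, that $L<\theta$, and that
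Lemma~\ref{lem:one} does not apply, so that $\theta<p_1L+(1-p_1)U$. Then
$A=\theta/U$ lies in $[p_1,1)$. Take a survival chain whose first link has
$(a_1,b_1)=(U,1)$, and whose remaining $k+1$ links satisfy
\[
  0<b_t\le a_t\le1,\qquad \prod_{t>1}a_t=A,\qquad \prod_{t>1}b_t=p_1.
\]
It has the required risks. By \eqref{eq:surv} its upper bound is $U$, and its
lower bound is
\[
  U\prod_{t>1}\bigl\{1-(1-a_t)/b_t\bigr\}_+ .
\]
The parameter set is convex in logarithmic coordinates, hence connected. If one
of these links is $(A,p_1)$ and the others are $(1,1)$, the lower bound is
$\{\theta-(1-p_1)U\}_+/p_1\le L$. If $k$ of them are $(A^{1/k},A^{1/k})$ and
one is $(1,p_1/A)$, it is $U(2-A^{-1/k})_+^k$, which tends to $UA=\theta$ as
$k\to\infty$. So for large $k$ some choice of parameters gives exactly $L$.

\subsection{Three states}

Chains with fewer states obey a trade-off that does not weaken with length.

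\begin{lemma}\label{lem:three}
If every mediator has at most three states, then
$\theta-L\ge p_1^4(U-\theta)_+^5/160$.
\end{lemma}

\begin{proof}
Fix a model attaining $U$, and put $K(i,j)=\{-C(i,j)\}_+$ in that model. Then
$K(i,i)=0$, and the Fr\'echet bounds give $K(i,j)\le\min\{v(i),v(j)\}$. Let
$C^0$ be the covariance in the model in which all the responses $F_t(i)$ are
independent, and put $H=C^0+R$. We show by backward induction that
$K^5\le80H$. This is clear on $S_{n+1}$ and on the diagonal.

Let $i\ne j$ belong to $S_{t-1}$. Write $x_k=P_t(i,k)$, $y_l=P_t(j,l)$ and
\[
  c=K(i,j),\qquad \bar K=\sum_{k,l}x_ky_lK(k,l),\qquad
  B=f_t(i)f_t(j)+\sum_kx_ky_kv(k).
\]
We have $C^0(i,j)=\sum_{k,l}x_ky_lC^0(k,l)$ and $H(k,k)\ge v(k)$. So
\eqref{eq:rec}, the induction hypothesis and Jensen's inequality give
\[
  80H(i,j)\ge\bar K^5+80B.
\]
It remains to show that $c^5-\bar K^5\le80B$, and we may assume $c>\bar K$.

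Let $s\in S_t$ maximize $x_sy_s$, and condition on the function $Y(\cdot)$ on
$S_t$. A nonconstant binary function on at most three points is the indicator
of one point $k$, or of its complement. The conditional covariance of $Y(i)$
and $Y(j)$ is therefore either $0$ or
\[
  \Pr(F_t(i)=F_t(j)=k)-x_ky_k\ \ge\ -x_sy_s.
\]
The conditional means have covariance $\sum_{k,l}x_ky_lC(k,l)\ge-\bar K$. Hence
$c-\bar K\le x_sy_s$.

If $v(s)\ge c/2$, then $B\ge x_sy_s\,c/2$. If $v(s)<c/2$, then
$|q(s)-q(i)|\ge v(i)-v(s)\ge c/2$, so $f_t(i)\ge x_sc^2/4$; similarly
$f_t(j)\ge y_sc^2/4$. In either case $B\ge x_sy_sc^4/16$. Thus
$c^5-\bar K^5\le5c^4(c-\bar K)\le80B$, completing the induction.

Finally, $K(0,1)=p_1(U-\theta)_+$, while $H(0,1)\le2p_1(\theta-L)$ by
\eqref{eq:cov} and \eqref{eq:LR}.
\end{proof}

For fixed $U>\theta$, Lemma~\ref{lem:three} excludes all $L$ sufficiently close
to $\theta$. Combining this with Theorem~\ref{thm:trade}, Lemma~\ref{lem:one}
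and \S\ref{sec:four}, we have the following characterization.

\begin{theorem}\label{thm:region}
Fix $p_0,p_1\in(0,1)$. An interval $[L,U]$ is the sharp interval of some chain
with these risks if and only if it satisfies \eqref{eq:simple} and either
$L<\theta$ or $L=U=\theta$. Every such interval is attained by a chain whose
mediators have at most four states. Some are attained by no chain, of any
length, whose mediators have at most three.
\end{theorem}

\subsection{Example}

Take $p_0=0.12$ and $p_1=0.30$, as in \cite{dmm}, so that $\theta=0.88$. The
following mediator is consistent with these risks:
\[
\begin{array}{l|ccc}
  m & \alpha & \beta & \gamma\\ \hline
  \Pr(M=m\mid X\setto0) & 0.80 & 0.14 & 0.06\\
  \Pr(M=m\mid X\setto1) & 0 & 1 & 0\\
  \Pr(Y=1\mid M\setto m) & 0.0225 & 0.30 & 1
\end{array}
\]
It gives $0.74\le\pc\le0.80$. By Lemma~\ref{lem:one}, any other closed
subinterval of $[0.60,0.88]$ can be obtained in the same way. Longer chains
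give $[L,1]$ for every $L\in[0.60,0.88)$, but no chain gives $[0.88,1]$.

\section{The Number of Mediators}
\label{sec:length}

An attainable interval with $U\le\theta$ needs at most one mediator. So suppose
that \eqref{eq:simple} holds with $L<\theta<U$. Let $n^*$ be the least number
of mediators in a chain with the given risks and sharp interval $[L,U]$. By
Theorem~\ref{thm:trade}, $n^*\ge N-1$, where
\[
  N=\frac{p_1(U-\theta)^2}{\theta-L}.
\]
We construct chains that nearly meet this bound, uniformly in all the
parameters.

\subsection{Dilution}

Say that a chain has \emph{signature} $(a,b;\ell,u)$ if $\Pr(Y(0)=0)=a$,
$\Pr(Y(1)=1)=b$, and the probability that both events occur has range
$[\ell,u]$.

\begin{lemma}\label{lem:dilute}
Suppose a chain has signature $(a,b;\ell,u)$ with $a,b>0$, and let
$0<\lambda\le\nu\le1$. Each of the following is the signature of a chain with
two more links:
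\begin{gather}
  \bigl(\nu a+(1-\nu)\ell/b,\ \ \lambda b;\ \ \lambda\ell,\ \lambda u\bigr),
  \label{eq:d1}\\
  \bigl(\lambda a,\ \ \nu b+(1-\nu)\ell/a;\ \ \lambda\ell,\ \lambda u\bigr).
  \label{eq:d2}
\end{gather}
\end{lemma}

\begin{proof}
Add a new first link. It sends $X=1$ to the old starting state $1$ with
probability $\lambda$, and otherwise to a new state that leads surely to $Y=0$.
It sends $X=0$ to the old starting state $0$ with probability $\nu$, and
otherwise to a new waiting state. Both new states persist through the old
links. A new last link copies the old outcome, and sends the waiting state to
$Y=0$ with probability $\ell/b$. The margins are then as in \eqref{eq:d1}.

Let $\kappa$ be the probability that both values of $X$ are sent into the old
chain. Its largest possible value is $\lambda$. Let $\pi\in[\ell,u]$ be the
joint probability in the old chain, which can be chosen separately from
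$\kappa$. By independence of the links, the new joint probability is
\[
  \kappa\pi+(\lambda-\kappa)\,b\cdot\frac{\ell}{b}=\lambda\ell+\kappa(\pi-\ell).
\]
Its range is $[\lambda\ell,\lambda u]$. This proves \eqref{eq:d1}.
Interchanging the labels of both $X$ and $Y$ gives \eqref{eq:d2}.
\end{proof}

The value $\ell/b$ is chosen so that the minimum does not depend on $\kappa$.
The unknown dependence in the new first link then costs nothing at the lower
end.

\subsection{Chains of nearly minimal length}

Suppose $L>0$, and write
\[
  z=\frac LU,\qquad Q=\frac{\theta-L}{p_1},\qquad
  g_k=\bigl\{1-(1-z^{1/k})^2\bigr\}^k\quad(k\ge1).
\]

\begin{lemma}\label{lem:short}
If $Q\ge U^2(1-g_k)$, then $n^*\le k+3$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:one} we may assume $p_1Q<(1-p_1)(U-L)$. It suffices to find a
chain with at most $k+2$ links and signature
\begin{equation}\label{eq:target}
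  (L+bQ,\ b;\ bL,\ bU)\qquad\text{for some }b\ge p_1.
\end{equation}
Indeed, \eqref{eq:d1} with $\lambda=\nu=p_1/b$ turns this into
$(\theta,p_1;p_1L,p_1U)$.

First suppose $Q\ge(U-L)^2/U$. Put $b=(U-L)/(U-L+Q)$, which lies in $(p_1,1)$,
and let $\theta'=L+bQ=bL+(1-b)U$. The condition on $Q$ says that
$bU\le\theta'$, and $U\le1$ gives $\theta'+b-1\le bL$. So Lemma~\ref{lem:one}
applies with $(\theta',b)$ in place of $(\theta,p_1)$, and yields
\eqref{eq:target} with two links.

Now suppose $U^2(1-g_k)\le Q<U(1-z)^2$. Consider $y\in[U,1]$ and
$e_1,\dots,e_k\in[0,1)$ with $\prod(1-e_t)=z$, and put $g=\prod(1-e_t^2)$. This
parameter set is connected. The quantity $Uy(1-g)$ equals $U^2(1-g_k)$ when
$y=U$ and the $e_t$ are equal. It equals $U(1-z)^2$ when $y=1$ and only one
$e_t$ is nonzero. We can therefore choose the parameters so that $Uy(1-g)=Q$.

By \eqref{eq:surv}, the survival chain with $a_t=b_t=1/(1+e_t)$ has signature
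$(A,A;zA,A)$, where $A=z/g$. Apply \eqref{eq:d2} with
\[
  \lambda=\frac{Ug}{1-y(1-g)},\qquad \nu=\frac{yg}{1-y(1-g)},
\]
which satisfy $0<\lambda\le\nu\le1$. The second entry of the new signature is
\[
  b=\nu A+(1-\nu)z=\frac{z}{1-y(1-g)}=\frac{L}{U-Q}.
\]
Also $\lambda A=bU=L+bQ$, so the signature has the form \eqref{eq:target}.
Finally, $p_1U\le\theta=L+p_1Q$ gives $b\ge p_1$.
\end{proof}

Since $1-g_k\le k(1-z^{1/k})^2\le(\log z)^2/k$, we may take
$k=\lceil U^2(\log z)^2/Q\rceil$ in Lemma~\ref{lem:short}. For $L>0$ this gives
\begin{equation}\label{eq:upper}
  n^*\ \le\ 4+\frac{p_1U^2\log^2(U/L)}{\theta-L}.
\end{equation}

\begin{theorem}\label{thm:length}
Let $p_0,p_1\in(0,1)$, and let $L<\theta<U$ satisfy \eqref{eq:simple}. Then
\[
  N-1\ \le\ n^*\ \le\ 3N+8.
\]
With the risks and $U$ fixed,
\begin{equation}\label{eq:asym}
  1\ \le\ \liminf_{L\uparrow\theta}\frac{n^*}{N}
  \ \le\ \limsup_{L\uparrow\theta}\frac{n^*}{N}
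  \ \le\ \Bigl\{\frac{U\log(U/\theta)}{U-\theta}\Bigr\}^2.
\end{equation}
For every pair of risks, \eqref{eq:trade} fails for some chain if its right
side is multiplied by a constant greater than $1$.
\end{theorem}

\begin{proof}
We have $N\to\infty$ as $L\uparrow\theta$, so \eqref{eq:asym} follows from
$n^*\ge N-1$ and \eqref{eq:upper}. Its right side tends to $1$ as
$U\downarrow\theta$. Thus $(n^*+1)/N$ can be made arbitrarily close to $1$,
which proves the last assertion.

It remains to show $n^*\le3N+8$. Interchanging the labels of $X$ preserves the
length of a chain and the range of $C(0,1)$. By \eqref{eq:cov} it therefore
preserves $N$ and $n^*$, and we may assume $p_0\le p_1$. Then
$\theta+p_1\ge1$, so \eqref{eq:simple} gives $U\le2\theta$.

If $L=0$, then $p_0=p_1$ and Lemma~\ref{lem:one} applies. If $0<z<\frac13$,
then $g_2=z(2-\sqrt z)^2\ge2z\ge L/\theta$. Since $U^2\le\theta/p_1$, we get
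$U^2(1-g_2)\le Q$, and so $n^*\le5$. If $z\ge\frac13$, then
$(\log z)^2\le3(1-z)^2$ and $U-L\le\frac23$. In that case \eqref{eq:upper}
gives
\[
  n^*\le4+\frac{3p_1(U-L)^2}{\theta-L}\le4+3N+6p_1(U-L)\le3N+8.\qedhere
\]
\end{proof}

\subsection{Example}

Return to $p_0=0.12$ and $p_1=0.30$, and keep the upper bound at $1$. The first
construction in Lemma~\ref{lem:short} gives the interval $[0.875,1]$ with three
mediators. For $[0.8799,1]$ we have $N=43.2$, so at least $43$ mediators are
needed, however many states they have. By \eqref{eq:upper}, $53$ are enough.

\section{Discussion}
\label{sec:disc}

We have found every interval that a chain of unobserved complete mediators with
independent links can give for the probability of causation. For binary chains,
the extremes are reached with a single mediator \cite{dhm}. For multivalued
chains no fixed length reaches all the attainable intervals, and
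Theorem~\ref{thm:length} says how the required length grows.

Theorem~\ref{thm:trade} also covers partial mediation in which each of
$M_1,\dots,M_n,Y$ may respond to $X$ and to all earlier mediators, provided the
response functions remain independent. Replacing $M_t$ by the history
$(X,M_1,\dots,M_t)$ gives a chain of the same length with the same set of
models.

Our constructions use zero transition probabilities, and are meant to mark the
limits of the method; they need not resemble typical data. We have not found
the exact value of $n^*$, or the limit of $n^*/N$ for fixed $U>\theta$,
although for $p_0\le p_1$ the two ends of \eqref{eq:asym} differ by a factor of
at most $(2\log2)^2<2$. Nor do we claim that the exponent in
Lemma~\ref{lem:three} is best possible. A natural next problem is to describe
the attainable intervals when some of the multivalued mediators are also
observed for the individual.

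\end{document}
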